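# Support Vector Regression with a Local Minority of Outliers and a Barrier for Regularized Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A function in $W_2^\tau(\Omega)$, $\tau>d/2$, is sampled at evenly spread points. The points fall into groups of diameter at most $\rho$, and in each group a fraction $\beta<1/2$ of the values may be replaced by arbitrary numbers. We show that suitably tuned support vector regression (SVR) has $L_q$-error of order $\rho^{\kappa_q}$, where $\kappa_q=\tau(2\tau-d+2d/q)/(2\tau+d/q)$. For $q=1$ this holds for every kernel with native space $W_2^\tau(\Omega)$. For $q>1$ we prove it for the kernel of the standard Sobolev norm of integer order and, on interior subdomains, for all Matérn kernels. On quasi-uniform points, no regularized kernel method with this native space and a fixed nondecreasing loss, convex or not, has a better order. Yet $\kappa_q$ is not the optimal order if $1<q<\infty$. We attain the optimal order by a convex program whose loss couples neighbouring points.

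**Keywords:** support vector regression, outliers, sampling inequality, worst-case error, Sobolev space

## 1. Introduction

Rieger and Zwicknagl (2009) used the sampling inequality of Wendland and Rieger (2005) to analyse the ε- and ν-SVR without a statistical model for the noise. Their bounds contain the largest data error, so a single wrong value can make them useless. Resistance to such values is, however, a main reason for using a loss of linear growth. We ask which approximation orders survive when a fixed proportion of the data is arbitrary.

Some condition on the positions of the outliers is necessary, since nothing can be learned about a region in which all values are wrong. We only require that they form a minority at some scale $\rho$, which may be a constant multiple of the fill distance. Put

$$\kappa_q:=\tau\,\frac{2\tau-d+2d/q}{2\tau+d/q},\qquad \kappa_q^*:=\tau-d\Big(\frac12-\frac1q\Big)_+ .$$

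For quasi-uniform points we prove three results.

1. **SVR converges with order $\rho^{\kappa_q}$ in $L_q$** whenever the local proportion of outliers is at most $\beta<1/2$. For $q>1$ this needs one of the kernels of Definition 1, and for Matérn kernels the error is measured in the interior.
2. **No other loss does better.** The order $\rho^{\kappa_q}$ cannot be improved by any kernel with native space $W_2^\tau(\Omega)$, any nondecreasing loss and any regularization parameter chosen in advance.
3. **The optimal order is $\rho^{\kappa_q^*}$**, and a modified quadratic program attains it with every such kernel.

The two exponents agree only for $q=1$ and $q=\infty$. In $L_2$ they are $4\tau^2/(4\tau+d)$ and $\tau$. The gap arises because a loss that resists outliers can grow at most linearly, with a limited slope. Such a loss cannot pull the solution towards a narrow peak of the target against a quadratic penalty.

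Earlier deterministic bounds concern bounded noise (see also Maddalena et al., 2021). Christmann and Steinwart (2007) and Hable and Christmann (2011) study the robustness of kernel methods through influence functions, bias bounds and continuity. Convergence rates under gross errors were obtained by Hohage and Werner (2014), Zhao and Wan (2024) and Moradi et al. (2025), where convergence requires the corrupted proportion to tend to zero. That $L_1$-fitting removes errors of low local density is Logan's phenomenon for band-limited functions (Donoho and Logan, 1992). For polynomials, Kane et al. (2017) and Arora et al. (2024) reach the proportion $1/2$, and we use their idea in Lemma 4.

Results 1 and 2 are our main contribution, and to our knowledge the exponent $\kappa_q$ is new. They are a nonparametric counterpart of the minimax bias property of the median (Huber, 1964). The gap resembles the suboptimality of linear estimators on inhomogeneous classes (Donoho and Johnstone, 1998), but here it affects nonlinear methods, in $L_2$, on a Hilbert ball.

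Sections 2 and 3 fix the setting, and Section 4 proves a sampling inequality with signs. Sections 5 and 6 treat the ε- and ν-SVR. The lower bounds follow in Section 7, the optimal method in Section 8, and random outliers in Section 9.

## 2. Kernels and Local Estimates

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\tau>d/2$. Throughout, $K$ is a kernel whose native space is $W_2^\tau(\Omega)$ with an equivalent norm. Its inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$.

The constants $c,c'>0$ and those hidden in $\lesssim$ may depend on the domains, on $K,\tau,q,\beta,\nu$ and on the regularity constants of the point set. They never depend on the number of points, the data, the loss, or the quantities $\rho,R,\delta,\varepsilon,C$ below. The scale $\rho$ is always assumed to be smaller than such a constant.

Let $\Pi$ be the polynomials of degree less than $\tau$, and extend functions boundedly to $W_2^\tau(\mathbb R^d)$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) gives

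$$\inf_{p\in\Pi}\|u-p\|_{L_\infty(B(x,t))}\lesssim t^{\tau-d/2}|u|_{W_2^\tau(B(x,t))}.\tag{1}$$

For balls of bounded overlap, the squares of these seminorms sum to at most $c\|u\|^2$. If $x\in\overline\Omega$ and $t\le1$, then $|\Omega\cap B(x,t)|\gtrsim t^d$. The Remez inequality (Brudnyi and Ganzburg, 1973) therefore yields

$$\sup_{B(x,4t)}\big(|p|+t|\nabla p|\big)\lesssim t^{-d}\|p\|_{L_1(\Omega\cap B(x,t))},\qquad p\in\Pi.\tag{2}$$

Together, (1) and (2) imply

$$|u(x)|\lesssim t^{-d}\|u\|_{L_1(\Omega\cap B(x,t))}+t^{\tau-d/2}|u|_{W_2^\tau(B(x,t))}.\tag{3}$$

Our pointwise estimates use more than the equivalence of norms.

**Definition 1** *We call $K$ local on $\Omega'$ in the following two cases.*

- *(S) $\tau$ is an integer, $\|\cdot\|$ is the standard norm of $W_2^\tau(\Omega)$, and $\Omega'=\Omega$. We put $U=\Omega$ and $T=(D^\alpha)_{|\alpha|\le\tau}$.*
- *(M) $K$ is the Matérn kernel, normalized as the Green's function of $(1-\Delta)^\tau$ on $\mathbb R^d$, and $\Omega'$ is open with closure in $\Omega$. We put $U=\mathbb R^d$ and $T=(1-\Delta)^{\tau/2}$.*

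In case (M) we identify native functions with their extensions of minimal norm. In both cases $(u,v)=\int_UTu\cdot Tv$, and we use this notation on all of $W_2^\tau(U)$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Lemma 2** *Let $K$ be local, $z\in\overline\Omega$, $0<L\le1$ and $\eta(x)=\langle(x-z)/L\rangle^{-\tau-d/2}$. For $u,f\in W_2^\tau(U)$ and $v=\eta u$,*

$$(u,\eta v)\ge\tfrac12\|v\|^2-cL^{-2\tau}\|v\|_{L_2(U)}^2,$$

$$|(f,\eta v)|\lesssim\Big(\int_U\eta|Tf|^2\Big)^{1/2}\big(\|v\|+L^{-\tau}\|v\|_{L_2(U)}\big).$$

**Proof** In case (S), Leibniz' rule and the interpolation inequality for intermediate derivatives give, for every $\lambda>0$,

$$\|\eta^{\mp1}T(\eta^{\pm1}v)-Tv\|_{L_2}\le c\sum_{k<\tau}L^{k-\tau}\|v\|_{W_2^k(\Omega)}\le\lambda\|v\|+c_\lambda L^{-\tau}\|v\|_{L_2}.$$

We have $(u,\eta v)=\int\eta T(\eta^{-1}v)\cdot\eta^{-1}T(\eta v)$ and $(f,\eta v)=\int\eta Tf\cdot\eta^{-1}T(\eta v)$. Since $\eta^2\le\eta$, both claims follow.

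In case (M), substitute $z+Lx$ for $x$. Then $(1-\Delta)^{t/2}$ becomes $L^{-t}P_t$, where $P_t$ has the symbol $(L^2+|\xi|^2)^{t/2}$. Let $w=\langle x\rangle^a$ with $|a|<t$. We claim that $wP_tw^{-1}-P_t$ is the sum of an operator of order $t-1$ and an $L_2$-bounded operator, uniformly in $L$.

To see this, split the symbol smoothly at $|\xi|\approx1$. The outer part is bounded in the symbol class $S^t$. For it the claim is the composition formula of the calculus with polynomial weights (Nicola and Rodino, 2010, Chapters 1 and 3). The derivatives of order $k$ of the inner part are $O((L+|\xi|)^{t-k})$, so a dyadic decomposition bounds its convolution kernel by $c\langle x\rangle^{-d-t}$. As $w(x)/w(x')\lesssim\langle x-x'\rangle^{|a|}$, Young's inequality applies.

The choice $t=2\tau$, $w=\eta$ is allowed because $\tau+d/2<2\tau$. It gives

$$\int v\,\eta P_{2\tau}(\eta^{-1}v)\ge\|P_\tau v\|_{L_2}^2-c\|v\|_{W_2^{\tau-1/2}}^2\ge\tfrac12\|P_\tau v\|_{L_2}^2-c'\|v\|_{L_2}^2 .$$

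The choice $t=\tau$, $w=\eta^{-1/2}$ gives

$$\|\eta^{-1/2}P_\tau(\eta v)\|_{L_2}\lesssim\|\eta^{1/2}v\|_{W_2^\tau}\lesssim\|P_\tau v\|_{L_2}+\|v\|_{L_2}.$$

Scaling back and the Cauchy–Schwarz inequality complete the proof. ∎

## 3. Regularized Problems and Corrupted Data

Let $X\subset\Omega$ consist of $N$ points, and let $\mu$ give mass $1/N$ to each of them. Data are functions $y:X\to\mathbb R$. A *regularized kernel method* returns a solution of

$$\min_s\ \int V(|s-y|)\,d\mu+\|s\|^2.\tag{4}$$

Here $V:[0,\infty)\to[0,\infty]$ is nondecreasing with $V(0)=0$, and it absorbs the regularization parameter. We only assume that solutions exist. If there are several, any one may be returned.

With $|t|_\varepsilon=(|t|-\varepsilon)_+$ and $C>0$, the ε-SVR is the special case

$$\min_s\ \int|s-y|_\varepsilon\,d\mu+\frac1{2C}\|s\|^2.\tag{5}$$

The ν-SVR (Schölkopf et al., 2000) adds $\nu\varepsilon$ to (5) and minimizes over $\varepsilon\ge0$ as well. Both problems have solutions, and all solutions of these problems and of (4) lie in the span of $K(x,\cdot)$, $x\in X$ (see Rieger and Zwicknagl, 2009).

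We assume that the points are evenly spread at scale $\rho$, that is,

$$c_1\rho^d\le\mu(B(x,\rho))\le c_2\rho^d\qquad\text{for all }x\in\Omega.\tag{6}$$

Then $\mu(B(x,t))\lesssim t^d$ for all $t\ge\rho$. Fix $0<\beta<1/2$.

**Definition 3** *A set $Z\subset X$ is a local minority if $X$ can be partitioned into groups $G$ of diameter at most $\rho$ with $\mu(Z\cap G)\le\beta\mu(G)$. A pair $(f,y)$ is admissible if $\|f\|\le R$ and $|y-f|\le\delta$ on $X\setminus Z$ for some local minority $Z$.*

The values on $Z$ are unrestricted. Neither $Z$ nor the partition is known to the method.

For lower bounds we take $X$ quasi-uniform with fill distance $h$, and we let $\rho/h$ exceed a sufficiently large constant. We call this the *quasi-uniform setting*. It implies (6). The Voronoi cells of a maximal $\rho/2$-separated subset $\{p_k\}$ of $X$ then form groups of diameter at most $\rho$. They contain $X\cap B(p_k,\rho/4)$ and hence at least $c(\rho/h)^d$ points.

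Fix a ball $\Omega_0$ whose closure lies in the open set where the error is measured. Let $0\le\varphi\le1$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For a small constant $\lambda_0$, let $g$ be the sum of those bumps $\varphi((\cdot-p_k)/(\lambda_0\rho))$ that are supported in $\Omega_0$. Each bump meets a proportion $O((\lambda_0+h/\rho)^d)$ of its group. Thus

$$X\cap\{g\ne0\}\text{ is a local minority},\qquad \mu\{g=1\}\gtrsim1,\qquad\|g\|\lesssim\rho^{-\tau}.\tag{7}$$

The zero data are admissible for both targets $\pm cR\rho^\tau g$, and likewise for a single bump of height $\pm cR\rho^{\tau-d/2}$. Hence in the quasi-uniform setting every method has

$$\text{worst-case }L_q\text{-error}\ \gtrsim R\rho^{\kappa_q^*}.\tag{8}$$

The threshold $1/2$ cannot be raised. For $\beta>1/2$ we could split each group almost evenly between the values $cR$ and $-cR$, and both constant targets would be admissible.

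## 4. A Signed Sampling Inequality

We need a sampling inequality in which the outliers count negatively. Let $\sigma:X\to[-1,1]$ have mean at least $\gamma>0$ on every group of a partition of $X$ into groups of diameter at most $\rho$. Constants in this section may depend on $\gamma$. The main example is

$$\sigma=1\ \text{on }X\setminus Z,\qquad\sigma=-1\ \text{on }Z,\qquad\gamma=1-2\beta.\tag{9}$$

Put $\ell=A\rho\le1$ with a large constant $A$. Choose a maximal $\ell$-separated set $\{z_i\}\subset\Omega$, and let $\Omega_i=\Omega\cap B(z_i,2\ell)$, $i\ge1$. Dividing the functions $(2-|x-z_i|/\ell)_+$ by their sum gives a partition of unity $\{\omega_i\}$ on $\Omega$. By (1), the quantities $e_i(v):=\inf_{p\in\Pi}\|v-p\|_{L_\infty(\Omega_i)}$ satisfy

$$\ell^d\sum_ie_i(v)^2\lesssim\ell^{2\tau}\|v\|^2.\tag{10}$$

**Lemma 4** *Let $A$ be sufficiently large, and let $\eta>0$ be such that $\log\eta$ has Lipschitz constant at most $1/\ell$. Then for all $i$ and all $v\in W_2^\tau(\Omega)$,*

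$$\int\sigma\omega_i\eta|v|\,d\mu\ge\eta(z_i)\,\ell^d\big(c\|v\|_{L_\infty(\Omega_i)}-c'e_i(v)\big).$$

**Proof** The weight $\omega=\omega_i\eta/\eta(z_i)$ is bounded, has Lipschitz constant $O(1/\ell)$, and is bounded below on $\Omega\cap B(z_i,\ell)$. Let $p\in\Pi$ with $\sup_{B(z_i,3\ell)}|p|=1$. Fubini's theorem, (6) and (2) give, for large $A$,

$$\int\omega|p|\,d\mu\gtrsim\rho^{-d}\int_{\Omega\cap B(z_i,3\ell/4)}\int_{B(x,\rho)}|p|\,d\mu\,dx\gtrsim\int_{\Omega\cap B(z_i,3\ell/4)}\Big(|p|-\frac cA\Big)_+dx\gtrsim\ell^d.$$

On a group $G$, the nonnegative function $\omega|p|$ varies by $O(1/A)$, and $\int_G(\sigma-\gamma)\,d\mu\ge0$. Therefore

$$\int_G(\sigma-\gamma)\,\omega|p|\,d\mu\ge-c\,\mu(G)/A.$$

The groups that meet the support of $\omega$ have total mass $O(\ell^d)$. So $\int\sigma\omega|p|\,d\mu\ge(c\gamma-c'/A)\ell^d$, with $c,c'$ independent of $A$. For large $A$ this proves the claim for polynomials. Replacing $v$ by its best approximation from $\Pi$ changes both sides by $O(\eta(z_i)\ell^de_i(v))$. ∎

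**Theorem 5** *For $\sigma$ and $\eta$ as above and all $v\in W_2^\tau(\Omega)$,*

$$c\,\|\eta v\|_{L_1(\Omega)}\le\int\sigma\eta|v|\,d\mu+c'\rho^\tau\|\eta\|_{L_2(\Omega)}\|v\|.$$

**Proof** Sum Lemma 4 over $i$. Then use the Cauchy–Schwarz inequality, (10), and $\ell^d\sum_i\eta(z_i)^2\lesssim\|\eta\|_{L_2(\Omega)}^2$. ∎

## 5. ε-SVR with Corrupted Data

Let $(f,y)$ be admissible, let $s$ solve (5), and put

$$u:=s-f,\qquad a:=C\rho^{2\tau}+R^2/C+\varepsilon+\delta.$$

By optimality, $s=-C\int\psi(x)K(x,\cdot)\,d\mu(x)$, where $\psi(x)\in[-1,1]$ is a subgradient of $|\cdot|_\varepsilon$ at $s(x)-y(x)$. Outside $Z$ we have $\psi=\operatorname{sign}u$ wherever $|u|>\varepsilon+\delta$. With $\sigma$ from (9), it follows that

$$(s,v)=-C\int\psi v\,d\mu\quad\text{for all }v,\qquad\psi u\ge\sigma|u|-2(\varepsilon+\delta)\quad\text{on }X.\tag{11}$$

We begin with a stability and consistency estimate that holds for every kernel.

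**Lemma 6** *We have $\|u\|^2+C\|u\|_{L_1(\Omega)}\lesssim Ca$.*

**Proof** Take $v=u$ in (11) and $\eta=1$ in Theorem 5. This gives

$$\|u\|^2+cC\|u\|_{L_1(\Omega)}\le(R+c'C\rho^\tau)\|u\|+2C(\varepsilon+\delta),$$

and Young's inequality finishes the proof. ∎

Interpolating between these two bounds does not give the right order for $q>1$. We must also show that the energy which the outliers feed into $s$ cannot concentrate. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, with $Tf$ extended by zero outside $U$, and put

$$\theta_q:=\frac{2\tau-d+2d/q}{2\tau+d}.$$

**Theorem 7** *Let $K$ be local on $\Omega'$. Then for all $C>0$, $\varepsilon\ge0$, admissible $(f,y)$ and $x\in\Omega'$,*

$$|f(x)-s(x)|\lesssim a+\min\Big\{\frac1C\,\mathcal M(|Tf|^2)(x),\ R\Big(\frac RC\Big)^{\theta_\infty}\Big\}.$$

**Proof** We use two large constants $M$ and $M'$, chosen in this order. Until they are fixed, implicit constants do not depend on them. We may assume that $H_0:=|u(x)|\ge M'a$. To a height $H$ we attach the length $t(H)=(H/C)^{1/(2\tau)}$.

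*Step 1: a large value costs energy.* If $|v(z)|=H$, then (3) with $t=\min\{t(H),1\}$ shows that

$$\|v\|^2+C\|v\|_{L_1(\Omega\cap B(z,t))}\gtrsim CHt^d.\tag{12}$$

Apply this to $u$ and use Lemma 6. For large $M'$, every value $H\ge M'a$ of $|u|$ on $\overline\Omega$ satisfies

$$t(H)\le1,\qquad H\,t(H)^d\lesssim a.\tag{13}$$

*Step 2: choice of a centre.* We use a doubling argument in the spirit of Poláčik et al. (2007). Put $\alpha=2\tau d/(2\tau+d)$, and note that $\alpha<\tau$. Start at $x_0=x$. Given $x_k$ with $H_k=|u(x_k)|$, move to a point $x_{k+1}\in\overline\Omega$ with

$$|u(x_{k+1})|>2H_k\Big(1+\frac{|x_{k+1}-x_k|}{M\,t(H_k)}\Big)^\alpha$$

if there is one. Since $u$ is bounded, this stops at some point $z$. With $H=|u(z)|\ge H_0$, $t=t(H)$ and $L=Mt$, we have

$$|u|\le2H\big(1+|\cdot-z|/L\big)^\alpha\quad\text{on }\Omega.\tag{14}$$

Each step has length at most $Mt(H_k)(H_{k+1}/H_k)^{1/\alpha}\le Mt(H_0)(H_{k+1}/H_0)^{1/\alpha}$, and the heights at least double. Hence $|z-x|\lesssim r:=Mt(H_0)(H/H_0)^{1/\alpha}$. The choice of $\alpha$ and (13) give

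$$r^d=M^dt^dH/H_0\lesssim M^d/M'.\tag{15}$$

In particular $L\le r$. Moreover, $H\ge M'C\rho^{2\tau}$ gives $L\ge(M')^{1/(2\tau)}\rho$. For large $M'$ we therefore have $(\tau+d/2)\ell\le L\le1$. In case (M) we also have $\operatorname{dist}(z,\partial\Omega)\ge\frac12\operatorname{dist}(\Omega',\partial\Omega)$.

*Step 3: a weighted energy estimate.* Let $\eta$ be the weight of Lemma 2, which is now allowed in Theorem 5. Put $v=\eta u$ and $F=\int_U\eta|Tf|^2$. Both $\int\eta^2dx$ and $\int\eta^2d\mu$ are $O(L^d)$. Testing (11) with $\eta v$ and applying Theorem 5 gives

$$(u,\eta v)+cC\|\eta v\|_{L_1(\Omega)}\le|(f,\eta v)|+c'C\rho^\tau L^{d/2}\|v\|+c'C(\varepsilon+\delta)L^d.$$

By Lemma 2 and Young's inequality,

$$\|v\|^2+C\|\eta v\|_{L_1(\Omega)}\lesssim F+L^{-2\tau}\|v\|_{L_2(U)}^2+CaL^d.\tag{16}$$

From (14) and $\alpha<\tau$ we get

$$L^{-2\tau}\|v\|_{L_2(\Omega)}^2\lesssim H^2L^{d-2\tau}=M^{d-2\tau}CHt^d.$$

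In case (M) we have $\eta^2\lesssim L^{2\tau+d}$ outside $\Omega$. The exterior thus contributes at most $cL^d\|u\|^2\lesssim CaL^d$. Finally $|v(z)|=H$ and $\eta\gtrsim1$ on $B(z,t)$, so (12) bounds the left side of (16) from below. Since $a\le H/M'$, we arrive at

$$CHt^d\lesssim F+\big(M^{d-2\tau}+M^d/M'\big)\,CHt^d.$$

As $2\tau>d$, we can fix $M$ and then $M'$ so that $CHt^d\lesssim F$.

*Step 4: conclusion.* The bound $F\le R^2$ yields $H_0\le H\lesssim R(R/C)^{\theta_\infty}$. Furthermore, $\eta\lesssim\langle(\cdot-x)/r\rangle^{-\tau-d/2}$ and $\tau+d/2>d$, so $F\lesssim r^d\mathcal M(|Tf|^2)(x)$. The identity in (15) now gives $CH_0\lesssim\mathcal M(|Tf|^2)(x)$. ∎

**Corollary 8** *Let either $q=1$ and $\Omega'=\Omega$, or $1<q\le\infty$ and $K$ be local on $\Omega'$. Then for all admissible $(f,y)$,*

$$\|f-s\|_{L_q(\Omega')}\lesssim a+R(R/C)^{\theta_q}.$$

*In particular, the choice $C=R\rho^{\kappa_q-2\tau}$ gives*

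$$\|f-s\|_{L_q(\Omega')}\lesssim R\rho^{\kappa_q}+\varepsilon+\delta.$$

**Proof** The cases $q=1$ and $q=\infty$ are Lemma 6 and Theorem 7. Otherwise put $H_*=R(R/C)^{\theta_\infty}$. By the weak type $(1,1)$ inequality for $\mathcal M$, the minimum in Theorem 7 exceeds $H$ on a set of measure $O(R^2/(CH))$. The integral of its $q$-th power is therefore $O(H_*^{q-1}R^2/C)$. This proves the first claim, because $\theta_q=1/q+(1-1/q)\theta_\infty$. The second follows from $\kappa_q=(2\tau-\kappa_q)\theta_q$ and $\kappa_q\le\tau$. ∎

## 6. ν-SVR with Corrupted Data

For the ν-SVR we must keep the outliers from widening the tube.

**Theorem 9** *Let $2\beta<\nu\le1$, let $(f,y)$ be admissible, and let $(s,\varepsilon^*)$ solve the ν-SVR. Then*

$$\varepsilon^*\lesssim C\rho^{2\tau}+R^2/C+\delta.$$

*Consequently Lemma 6, Theorem 7 and Corollary 8 hold for $s$ under their respective assumptions, with the term $\varepsilon$ omitted.*

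**Proof** Put $u=s-f$ and $\lambda=\nu/(2-2\beta)\le1$. Let $\sigma=\lambda$ outside $Z$ and $\sigma=-1$ on $Z$. The group means of $\sigma$ are at least $\gamma=\nu/2-\beta>0$. We have

$$|s-y|_{\varepsilon^*}\ge\lambda(|u|-\delta-\varepsilon^*)\ \text{ outside }Z,\qquad|s-y|_{\varepsilon^*}\ge|f-y|-|u|-\varepsilon^*\ \text{ on }Z.$$

Also $\lambda\mu(X\setminus Z)+\mu(Z)\le\nu/2+\beta$. Comparing the objective at $(s,\varepsilon^*)$ and at $(f,0)$ therefore gives

$$\int\sigma|u|\,d\mu+\gamma\varepsilon^*+\frac{\|s\|^2}{2C}\le2\delta+\frac{R^2}{2C}.$$

By Theorem 5 the integral is at least $-c\rho^\tau(\|s\|+R)$, and Young's inequality yields the bound for $\varepsilon^*$. The rest follows because $s$ solves (5) with $\varepsilon=\varepsilon^*$. ∎

## 7. A Barrier for All Nondecreasing Losses

In this section $\Omega'$ is any nonempty open subset of $\Omega$, and $\Omega_0$ is a ball with closure in $\Omega'$. We first show that a loss which resists outliers grows at most linearly. For use in Section 9, we allow the outlier pattern to be random.

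**Lemma 10** *Assume the upper bound in (6). Let $g$ be a random function with finitely many realizations and $\|g\|\lesssim\rho^{-\tau}$. Suppose that $Z_1=X\cap\Omega_0\cap\{g=1\}$ satisfies $\beta_1:=\mathbb E\mu(Z_1)\gtrsim1$. Let $e>0$, and suppose that the method (4) satisfies $\mathbb E\|s\|_{L_1(\Omega')}\le e$ for all data $y=tg|_X$ and $y=t\mathbf 1_{Z_1}$, $t\in\mathbb R$. Then*

$$V(t)\lesssim e\rho^{-2\tau}(t+e)\qquad\text{for all }t\ge0.$$

**Proof** Cover $\Omega_0$ by balls of radius $\rho$ with bounded overlap. In each of them apply (3) with radius $\lambda\rho$ at a maximum point of $|s|$. For $0<\lambda\le1$, summation gives

$$\int_{\Omega_0}|s|\,d\mu\lesssim\lambda^{-d}\|s\|_{L_1(\Omega')}+\lambda^{\tau-d/2}\rho^\tau\|s\|.\tag{17}$$

Put $b=Me$. We will take $\lambda$ small and then $M$ large. Until the last step, implicit constants depend on neither.

First take $y=2bg|_X$. Comparison with $2bg$ shows that the minimum in (4) is $O(b^2\rho^{-2\tau})$. By (17),

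$$\mathbb E\int_{Z_1}|s|\,d\mu\le c\big(\lambda^{-d}e+\lambda^{\tau-d/2}b\big)\le\beta_1b/2.$$

So the part of $Z_1$ on which $|s|\le b$ has expected mass at least $\beta_1/2$. On this part the loss is at least $V(b)$. Hence $V(b)\lesssim b^2\rho^{-2\tau}$.

Next let $\xi\in\mathbb R$, and let $s_\xi$ be the solution for $y=(\xi+b)\mathbf 1_{Z_1}$. Comparison with the constant function $b$ gives

$$\int_{Z_1}V(|\xi+b-s_\xi|)\,d\mu+\|s_\xi\|^2\le\mu(Z_1)V(|\xi|)+V(b)+cb^2.$$

Define a random variable $S_\xi$ by $\mathbb E\phi(S_\xi)=\beta_1^{-1}\mathbb E\int_{Z_1}\phi(s_\xi)\,d\mu$ for all $\phi$, and put $n(\xi)=\mathbb E\|s_\xi\|^2$. With $D=(V(b)+cb^2)/\beta_1\lesssim b^2\rho^{-2\tau}$, the last inequality and (17) yield

$$\mathbb EV(|\xi+b-S_\xi|)+n(\xi)\le V(|\xi|)+D,\qquad\mathbb E|S_\xi|\lesssim\lambda^{-d}e+\lambda^{\tau-d/2}\rho^\tau n(\xi)^{1/2}.$$

Since $V$ need not be convex or continuous, we iterate these inequalities along a Markov chain. Let $\xi_0=0$ and $\xi_{k+1}=\xi_k+b-S_{\xi_k}$, with a fresh draw at each step. Every $\xi_k$ takes finitely many values. The first inequality sums to

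$$\mathbb EV(|\xi_m|)+\sum_{k<m}\mathbb E\,n(\xi_k)\le mD.$$

The second inequality and the Cauchy–Schwarz inequality then give

$$\mathbb E|\xi_m-mb|\le cm\big(\lambda^{-d}e+\lambda^{\tau-d/2}\rho^\tau D^{1/2}\big)\le mb/4$$

for small $\lambda$ and large $M$. Thus $\xi_m\ge mb/2$ with probability at least $1/2$, and so $V(mb/2)\le2mD$ for all $m\ge1$. The claim follows from the monotonicity of $V$. ∎

**Theorem 11** *Consider the quasi-uniform setting with $\delta=0$, and let $1\le q\le\infty$. For every kernel with native space $W_2^\tau(\Omega)$ and every method of the form (4),*

$$\sup_{(f,y)\ \mathrm{admissible}}\|f-s\|_{L_q(\Omega')}\gtrsim R\rho^{\kappa_q}.$$

*The loss may depend on $K,X,R,\rho,\beta$ and $q$, but not on $y$. The constant does not depend on the loss.*

**Proof** Suppose that the supremum is at most $e=\zeta R\rho^{\kappa_q}$ with $0<\zeta\le1$. For the function $g$ in (7), the data in Lemma 10 are admissible for the target $0$. The lemma therefore applies, with a constant multiple of $e$.

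Put $t=\rho^{2\tau/(2\tau+d/q)}\ge\rho$, so that

$$t^{\tau-d/2+d/q}=\rho^{\kappa_q},\qquad e\rho^{-2\tau}t^{\tau+d/2}=\zeta R.\tag{18}$$

Fix a nonzero $\phi\in C_c^\infty(B(0,1))$ that is orthogonal to $\Pi$ in $L_2$. With $z$ the centre of $\Omega_0$, let

$$f=cR\,t^{\tau-d/2}\phi((\cdot-z)/t),\tag{19}$$

where $c$ is so small that $\|f\|\le R$. Let $s$ be the solution for the exact data $f|_X$. Comparison with the zero function, Lemma 10 and $e\le Rt^{\tau-d/2}$ give

$$\|s\|^2\le\int V(|f|)\,d\mu\lesssim t^d\,e\rho^{-2\tau}\,Rt^{\tau-d/2}=\zeta R^2.$$

The vanishing moments and (1) give $|\int fs|\lesssim Rt^{2\tau}\|s\|$. Hölder's inequality and (18) give

$$\Big|\int f(f-s)\Big|\lesssim Rt^{\tau+d/2-d/q}e=\zeta R^2t^{2\tau}.$$

Since $\int f^2\gtrsim R^2t^{2\tau}$, we conclude that $1\lesssim\sqrt\zeta+\zeta$. ∎

Under the assumptions of Corollary 8, the ε-SVR thus has the best order among all methods (4). For convex losses and local kernels of integer order, tuning on the data does not help either.

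**Theorem 12** *Consider the quasi-uniform setting with $\delta=0$, let $\tau$ be an integer, and let $K$ be a kernel from Definition 1. For each $1\le q\le\infty$ there is a single admissible pair $(f,y)$ such that*

$$\|f-s\|_{L_q(\Omega')}\gtrsim R\rho^{\kappa_q}$$

*holds for the solutions of (4) with all finite convex losses $V$ simultaneously.*

**Proof** Take $f$ from (19). Take $g$ from (7), and delete the bumps that meet the support of $f$. For small $\rho$ this preserves (7). Let $Z=X\cap\{g\ne0\}$ and $y=f+Y\mathbf 1_Z$.

All solutions lie in one finite-dimensional space of continuous functions. We can therefore choose $Y$, independently of $V$, such that $\|s-f\|_{L_q(\Omega')}\le R$ implies $|s-f|<Y/2$ on $\Omega_0$.

Suppose that $u=s-f$ satisfies $\|u\|_{L_q(\Omega')}\le e=\zeta R\rho^{\kappa_q}$ with $\zeta\le1$. By optimality, $(s,v)=\int wv\,d\mu$, where $2w$ is a subgradient of $V(|\cdot|)$ at $y-s$. Let $2\Lambda\ge0$ be a subgradient at $Y/2$. Then $w\ge\Lambda$ on $Z$, and $|w|\le\Lambda$ on the rest of $X\cap\Omega_0$.

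Here $T^*T$ is a differential operator of order $2\tau$. Thus $(f,g)=0$, and integration by parts gives

$$\Lambda\lesssim(s,g)=\int u\,T^*Tg\lesssim e\rho^{-2\tau}.$$

In the same way, using (18),

$$R^2\lesssim(f,f)=(s,f)-\int u\,T^*Tf\lesssim\Lambda Rt^{\tau+d/2}+eRt^{-\tau+d/2-d/q}\lesssim\zeta R^2.$$

Hence $\zeta\gtrsim1$. ∎

For these kernels, Theorem 12 covers the ν-SVR and every rule for selecting $C$, $\varepsilon$ or $\nu$, even a rule that knows $f$.

## 8. A Convex Method of Optimal Order

The barrier can be passed by a loss that is linear in each residual but quadratic in the misfit of a whole patch. With the partition of unity from Section 4, put

$$\mathcal L_i(s):=\frac{\int\omega_i|s-y|\,d\mu}{\int\omega_i\,d\mu},\qquad m_i:=\min_{p\in\Pi}\mathcal L_i(p).$$

Each $m_i$ is the value of a linear program on one patch. Subtracting it removes the magnitude of the outliers. For $\varepsilon\ge0$ we solve

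$$\min_s\ \ell^d\sum_i\big(\mathcal L_i(s)-m_i-\varepsilon\big)_+^2+\ell^{2\tau}\|s\|^2.\tag{20}$$

This problem is strictly convex, and its data term depends only on $s|_X$. Its solution is therefore a kernel expansion on $X$, and slack variables turn (20) into a quadratic program. It does not use $R$.

**Theorem 13** *Let $K$ be any kernel with native space $W_2^\tau(\Omega)$, assume (6), and let $(f,y)$ be admissible. The solution of (20) satisfies, for all $1\le q\le\infty$,*

$$\|f-s\|_{L_q(\Omega)}\lesssim\rho^{\kappa_q^*}\|f\|+\varepsilon+\delta+\rho^{-d(1/2-1/q)_+}(2\delta-\varepsilon)_+.$$

*In particular, the error is $O(\rho^{\kappa_q^*}\|f\|+\delta)$ for all $q$ if $\varepsilon=2\delta$, and for $q\le2$ also if $\varepsilon=0$.*

**Proof** With $\sigma$ from (9), we have $|f+v-y|-|f-y|\ge\sigma|v|-2\delta$ on $X$ for every $v$. Since $\int\omega_i\,d\mu\asymp\ell^d$, Lemma 4 gives

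$$\mathcal L_i(f+v)-\mathcal L_i(f)\ge c\|v\|_{L_\infty(\Omega_i)}-c'e_i(v)-2\delta.\tag{21}$$

Taking $v=p-f$ with $p\in\Pi$ bounds $m_i$ from below. Inserting the best polynomial approximation of $f$ bounds it from above. Thus

$$-e_i(f)\le\mathcal L_i(f)-m_i\le c'e_i(f)+2\delta.$$

Put $E=\rho^\tau\|f\|+(2\delta-\varepsilon)_+$. By (10), the objective at $f$ is $O(E^2)$, and so is the objective at $s$. In particular $u=s-f$ satisfies $\rho^\tau\|u\|\lesssim E$. Now (21) with $v=u$ gives

$$\|u\|_{L_\infty(\Omega_i)}\lesssim\varepsilon+\delta+b_i,\qquad b_i:=\big(\mathcal L_i(s)-m_i-\varepsilon\big)_++e_i(f)+e_i(u),$$

and $\ell^d\sum_ib_i^2\lesssim E^2$. There are $O(\ell^{-d})$ patches, so $\ell^{d/q}\|(b_i)\|_{\ell_q}\lesssim\ell^{-d(1/2-1/q)_+}E$. The claim follows. ∎

By (8), this order is optimal in the quasi-uniform setting. For $\rho\asymp h$ it is the order that Rieger and Zwicknagl (2009) obtain in $L_2$ and $L_\infty$ without any outliers.

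## 9. Randomly Placed Outliers

Let $X$ be quasi-uniform, $\|f\|\le R$ and $N$ large. Suppose that each value $f(x)$ is replaced independently with probability $\beta\in(0,1/2)$, and that the other values are exact. The *risk* is the largest expected $L_q(\Omega')$-error over all such $f$ and all replacement values.

**Corollary 14** *The following statements hold whether the replacement values are fixed in advance or chosen after seeing the corrupted set.*

1. *Every method (4) has risk at least $cRN^{-\kappa_q/d}$.*
2. *For $K$, $q$ and $\Omega'$ as in Corollary 8, a suitably tuned ε-SVR has risk $O(R(\log N/N)^{\kappa_q/d})$.*
3. *For suitable $\ell$, the method (20) with $\varepsilon=0$ and the additional constraint $\|s\|\le R$ has risk $O(R(\log N/N)^{\kappa_q^*/d})$.*

**Proof** For the first claim put $\rho=N^{-1/d}$. Let $g$ be a sum of disjoint bumps of width $c\rho$ that equals $1$ at the corrupted points of $\Omega_0$ and $0$ at all other points of $X$. The data in Lemma 10 then arise from $f=0$ and the fixed replacement values $t\mathbf 1_{\Omega_0}$. Exact data arise from the replacement values $f|_X$. So the proof of Theorem 11 applies.

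For the other claims put $\rho=M(\log N/N)^{1/d}$. Each Voronoi group from Section 3 contains at least $cM^d\log N$ points. By Hoeffding's inequality, the corrupted set is a local minority with parameter $\beta/2+1/4$, except on an event of probability at most $N^{1-c'M^d}$. Outside this event we use Corollary 8 and Theorem 13. The constraint does not affect the proof of the latter, since $f$ satisfies it.

On the exceptional event, $\|s\|\lesssim C$ for the SVR by (11), and $\|s\|\le R$ for the constrained method. Since $C/R$ is polynomial in $N$, this event is negligible for large $M$. ∎

## 10. Summary and Outlook

SVR converges as long as the outliers form a local minority. For local kernels and quasi-uniform points, its best order in $L_q$ is exactly $\rho^{\kappa_q}$, and no fixed nondecreasing loss improves on it. For $1<q<\infty$, optimal recovery therefore requires a method outside the class (4), and coupling the residuals within patches is enough.

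For $q>1$ we have not proved the matching upper bound for Matérn kernels up to the boundary, nor for Wendland's functions. Theorems 11 and 13 do cover these cases. We have also not determined the growth of the constants as $\beta\to1/2$, or for which $q$ the logarithms in Corollary 14 are needed.

## References

V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami, and E. Kelman. Outlier robust multivariate polynomial regression. In *European Symposium on Algorithms*, 2024.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in n variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

A. Christmann and I. Steinwart. Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli*, 13, 2007.

D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26, 1998.

D. L. Donoho and B. F. Logan. Signal recovery and the large sieve. *SIAM Journal on Applied Mathematics*, 52, 1992.

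T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34, 1980.

R. Hable and A. Christmann. On qualitative robustness of support vector machines. *Journal of Multivariate Analysis*, 102, 2011.

T. Hohage and F. Werner. Convergence rates for inverse problems with impulsive noise. *SIAM Journal on Numerical Analysis*, 52, 2014.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

D. Kane, S. Karmalkar, and E. Price. Robust polynomial regression up to the information theoretic limit. In *Foundations of Computer Science*, 2017.

E. T. Maddalena, P. Scharnhorst, and C. N. Jones. Deterministic error bounds for kernel-based learning techniques under bounded noise. *Automatica*, 134, 2021.

P. Moradi, H. Akbarinodehi, and M. A. Maddah-Ali. Adversarial robustness of nonparametric regression. Preprint, 2025.

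F. Nicola and L. Rodino. *Global Pseudo-Differential Calculus on Euclidean Spaces*. Birkhäuser, 2010.

P. Poláčik, P. Quittner, and P. Souplet. Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. *Duke Mathematical Journal*, 139, 2007.

C. Rieger and B. Zwicknagl. Deterministic error analysis of support vector regression and related regularized kernel methods. *Journal of Machine Learning Research*, 10:2115–2132, 2009.

B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. *Neural Computation*, 12, 2000.

H. Wendland and C. Rieger. Approximate interpolation with applications to selecting smoothing parameters. *Numerische Mathematik*, 101, 2005.

P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. In *AAAI Conference on Artificial Intelligence*, 2024.
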